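\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\xb}{{\bm{x}}}
\newcommand{\betab}{{\bm{\beta}}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Short Proof of Identifiability for the Accelerated Failure Time Model with Skew-Normal Scale Mixture Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Skew-normal scale mixtures with an unspecified latent distribution form a flexible class of error distributions for the accelerated failure time model. Likelihood inference in this model rests on the identifiability theorem of Oh, Lee, Kang and Seo. We prove that theorem in a few lines and with no restriction on the latent distribution. Every cosine wave centered at the location parameter has positive expectation, and a shift by half a period reverses the sign of the wave. Hence a distribution in the class has only one location. The latent distribution, the slant and the regression coefficients then follow at once. As a supplement, we deduce strong consistency of the maximum likelihood estimator under right censoring.
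\end{abstract}

\noindent{\small\textbf{\textit{Keywords:}} Identifiability, Nonparametric maximum likelihood, Skew-symmetric distribution}

\section{Introduction}

The accelerated failure time (AFT) model expresses the logarithm of a failure time as a linear function of covariates plus an error. Its slopes can be estimated without specifying the error distribution, by ranks \citep{prentice} or by least squares \citep{bj}. To estimate the intercept together with the slopes, \citet{seokang} took the error to be a Gaussian scale mixture with an unspecified latent distribution. \citet{olks} extended this model to semiparametric skew-normal scale mixtures (SSNSM). Their central theorem states that the extended model is identifiable, and their consistency theorem is derived from it.

The difficulty lies in the location. A symmetric distribution has a unique center, but a shift of a skewed distribution might conceivably be offset by changes in the slant and in the latent distribution. \citet{olks} approach the regression coefficients by varying the covariates in an identity between characteristic functions. They introduce a dilation parameter, continue the identity analytically in that parameter, and average over growing intervals. The argument is run twice, and the remaining parameters are then read from the full complex characteristic function of the error. Later work on related models imposes separation assumptions. \citet{om} assume linear independence in a two-component model with an SSNSM component, and \citet{ols} impose a condition on the decay of characteristic functions for finite mixtures of Gaussian scale mixtures.

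In this paper, we determine the location from the sign of one real integral, at a single value of the covariates. The proof needs no dilation, analytic continuation, limiting average or complex error function. It also covers the case of equal slopes and unequal intercepts, which the dilation argument does not reach (Remark~\ref{rem:gap}). The integral itself is known, and \citet{olks} use it to recover the latent distribution after the location has been fixed. The step that is new, to our knowledge, is to use its positivity to fix the location.

Sections 2 and 3 set out the AFT model and the SSNSM family. Section 4 states the identifiability theorem and its consequence for consistency, and Section 5 discusses the scope of the argument. The whole proof of identifiability is in Appendix A. Appendix B treats consistency and is not needed for it.

\section{Accelerated failure time models}

Let $T$ be a failure time and $\xb\in\R^p$ a covariate vector, related by
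\begin{align}\label{aft}
\log T=b_0+\xb^\top\betab+\epsilon,
\end{align}
where $\epsilon$ is independent of $\xb$. Let $C\in(0,\infty)$ be a censoring time that is independent of $T$ given $\xb$. The data consist of $n$ independent copies of $(\xb,Z,\delta)$, where $Z=\log\min(T,C)$ and $\delta=I(T\le C)$.

If the distribution of $\epsilon$ were arbitrary, any constant could be moved between $b_0$ and $\epsilon$. A proof that $b_0$ is identifiable must therefore use some property of the error family that a shift destroys.

\section{Semiparametric skew-normal scale mixtures}

Write $\phi$ and $\Phi$ for the standard normal density and distribution function. The skew-normal density of \citet{azz}, with slant $\lambda\in\R$ and scale $\sigma>0$, is
\begin{align*}
k(u;\lambda,\sigma)=\frac{2}{\sigma}\,\phi\Big(\frac{u}{\sigma}\Big)\Phi\Big(\frac{\lambda u}{\sigma}\Big).
\end{align*}
Mixing over the scale \citep{bd} and adding a location $\xi\in\R$ gives
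\begin{align}\label{dens}
f(z;\xi,\lambda,Q)=\int k(z-\xi;\lambda,\sigma)\,dQ(\sigma).
\end{align}
In the SSNSM family, the latent distribution $Q$ is an arbitrary probability measure on $(0,\infty)$. We denote the survival function of \eqref{dens} by $S(z;\xi,\lambda,Q)$. Since $2\phi(v)\le1$ and $2|v|\phi(v)\le1$,
\begin{align}\label{bound}
0<k(u;\lambda,\sigma)\le\min\{1/\sigma,\ 1/|u|\}.
\end{align}
Thus \eqref{dens} is positive everywhere and finite for $z\ne\xi$.

The expectation of an even function of $z-\xi$ under \eqref{dens} does not depend on $\lambda$. This is the classical perturbation invariance of skew-symmetric distributions; see \citet{ar}. For the cosine, it gives the real part of the centered characteristic function, whose full form was obtained by \citet{kg}. \citet{pg} used this real part to estimate location and scale in skew-symmetric models with a specified base density. We derive the one instance that we need in Appendix A.

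\section{The AFT model with SSNSM errors}

\subsection{Identifiability}

Let $\epsilon$ in \eqref{aft} have density $f(\cdot\,;0,\lambda,Q)$, so that the parameter is $\eta=(b_0,\betab,\lambda,Q)$.

\begin{theorem}\label{thm1}
Let $\mathcal X\subset\R^p$ be a set that is not contained in an affine hyperplane, and let $Q$ and $\tilde Q$ be any probability measures on $(0,\infty)$. Suppose that, for each $\xb\in\mathcal X$,
\begin{align*}
f(\log t;\,b_0+\xb^\top\betab,\lambda,Q)=f(\log t;\,\tilde b_0+\xb^\top\tilde\betab,\tilde\lambda,\tilde Q)
\quad\text{for almost all }t>0.
\end{align*}
Then $(b_0,\betab,\lambda,Q)=(\tilde b_0,\tilde\betab,\tilde\lambda,\tilde Q)$.
\end{theorem}

\begin{proof}
See Appendix A.
\end{proof}

Theorem 1 of \citet{olks} assumes that the support of $\xb$ contains a nonempty open set. In that case no hyperplane contains the support, and, hyperplanes being closed, none contains a set of probability one. Their theorem therefore follows, whether the densities are assumed equal for every or for almost every $\xb$. The statement above also admits discrete covariates.

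\begin{remark}\label{rem:gap}
In Appendix A of the preprint of \citet{olks}, the pair $(v,\tilde v)=(b_0+\xb^\top\betab,\ \tilde b_0+\xb^\top\tilde\betab)$ is replaced by $(cv,c\tilde v)$ for $c$ near $1$. If $\betab=\tilde\betab$ and $b_0\ne\tilde b_0$, then $\tilde v-v$ is a nonzero constant, so no covariate value produces the dilated pair when $c\neq1$. Our proof handles this case together with all the others.
\end{remark}

\subsection{Consistency}

The contribution of one observation to the likelihood is
\begin{align*}
L_\eta(\xb,Z,\delta)=f(Z;b_0+\xb^\top\betab,\lambda,Q)^{\delta}\,S(Z;b_0+\xb^\top\betab,\lambda,Q)^{1-\delta}.
\end{align*}
As in \citet{olks}, we now keep the likelihood bounded by restricting the parameter space to latent distributions on $[\ell,\infty)$, for a fixed $\ell>0$. The other parameters are unrestricted. Let $P_n$ denote the average over the sample.

\begin{theorem}\label{thm2}
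Suppose that the distribution of $\xb$ is not concentrated on an affine hyperplane and that the true parameter $\eta$ satisfies $\int\log\sigma\,dQ(\sigma)<\infty$. Let $\hat\eta_n$ be estimators with
\begin{align}\label{mle}
P_n\log L_{\hat\eta_n}\ge P_n\log L_\eta-o(1)\quad\text{almost surely}.
\end{align}
Then, almost surely, $(\hat b_{0n},\hat\betab_n,\hat\lambda_n)\to(b_0,\betab,\lambda)$ and $\hat Q_n\to Q$ weakly.
\end{theorem}

\begin{proof}
See Appendix B.
\end{proof}

\begin{remark}
Condition \eqref{mle} holds for any maximum likelihood estimator. It also holds for estimators that maximize the log-likelihood to within a constant, which always exist. Weak convergence implies $\int_0^\infty|\hat Q_n(\sigma)-Q(\sigma)|e^{-\sigma}d\sigma\to0$ for the distribution functions. Hence Theorem~\ref{thm2} gives Theorem 2 of \citet{olks}, without their condition on the density of $\log C$. They appeal to the general theorem of \citet{kw}. Appendix B is longer than that appeal because it argues directly, allowing for censoring that hides the whole right tail and for parameters that escape to infinity.
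\end{remark}

\section{Discussion}

The property of the SSNSM family that a shift destroys is the positivity of $E\cos(s\epsilon)$ at every frequency $s$. The location step uses nothing else. It therefore applies to all error densities $2h(u)w(u)$ in which $h$ is a symmetric density with a positive characteristic function, $w\ge0$ and $w(u)+w(-u)=1$, even if both $h$ and $w$ are unknown. Some condition on $h$ is necessary, since every density has a skew-symmetric representation about every point \citep[see][]{ar}.

When $\int\sigma\,dQ(\sigma)<\infty$, Theorem~\ref{thm1} also identifies the mean intercept $b_0+E\epsilon$. We make no claim about the consistency of its plug-in estimator, because weak convergence of $\hat Q_n$ does not by itself control $\int\sigma\,d\hat Q_n(\sigma)$.

\section*{Appendix A: Proof of Theorem \ref{thm1}}

We show that
\begin{align}\label{ident}
f(\cdot\,;\xi,\lambda,Q)=f(\cdot\,;\tilde\xi,\tilde\lambda,\tilde Q)\ \text{ a.e.}
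\quad\Longrightarrow\quad
(\xi,\lambda,Q)=(\tilde\xi,\tilde\lambda,\tilde Q).
\end{align}
Let $V$ be a random variable with this common density. Substitute $z=\xi+\sigma v$ and note that $2\Phi(\lambda v)-1$ is odd in $v$. By Fubini's theorem, for every real $s$,
\begin{align}\label{cos}
E\cos\{s(V-\xi)\}=\iint\cos(s\sigma v)\,\phi(v)\,2\Phi(\lambda v)\,dv\,dQ(\sigma)
=\int e^{-s^2\sigma^2/2}\,dQ(\sigma)>0.
\end{align}
The same holds with $(\tilde\xi,\tilde\lambda,\tilde Q)$ in place of $(\xi,\lambda,Q)$.

If $\xi\ne\tilde\xi$, take $s=\pi/(\tilde\xi-\xi)$. Then $\cos\{s(V-\tilde\xi)\}=-\cos\{s(V-\xi)\}$, and the two cosines cannot both have positive expectation. Hence $\xi=\tilde\xi$.

Now \eqref{cos} with $s^2=2,4,6,\ldots$ shows that $e^{-\sigma^2}\in(0,1)$ has the same moments under $Q$ and $\tilde Q$. By the Weierstrass approximation theorem it has the same distribution, so $Q=\tilde Q$. For each $z>\xi$, the value $f(z;\xi,\lambda,Q)$ is finite and strictly increasing in $\lambda$, so $\lambda=\tilde\lambda$. This proves \eqref{ident}.

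Applying \eqref{ident} at each $\xb\in\mathcal X$ gives $\lambda=\tilde\lambda$, $Q=\tilde Q$ and $b_0+\xb^\top\betab=\tilde b_0+\xb^\top\tilde\betab$. Since $\mathcal X$ lies in no hyperplane, $\betab=\tilde\betab$ and $b_0=\tilde b_0$. \qed

\section*{Appendix B: Proof of Theorem \ref{thm2}}

We first obtain Hellinger consistency from a uniform law of large numbers, in the manner of \citet{vdg}. We then compactify the parameters, as \citet{kw} do, and identify the limit by \eqref{ident}. The uniform law is that of \citet{vc}: the empirical measure of independent and identically distributed vectors in a Euclidean space converges almost surely to their distribution, uniformly over closed half-spaces.

Write $L=L_\eta$, $L_n=L_{\hat\eta_n}$ and $R_n=L_n/L$. Let $P$ denote expectation over a new observation, with $\hat\eta_n$ held fixed. As $L>0$ and $R_n$ is a likelihood ratio, $PR_n=1$.

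\medskip
\noindent\textit{Step 1. $P|\log L|<\infty$.}
By \eqref{bound}, $L$ is bounded above. Write $\epsilon=\sigma W$, where $\sigma\sim Q$ and $W$ has density at most $2\phi$. Then $E\log(1+\epsilon^2)\le E\log(1+\sigma^2)+E\log(1+W^2)<\infty$. With $f_0=f(\cdot\,;0,\lambda,Q)$,
\begin{align*}
-\log f_0(\epsilon)\le\log(1+\epsilon^2)+\frac{1}{(1+\epsilon^2)f_0(\epsilon)},
\end{align*}
and the last term has expectation $\pi$. This bounds $-\log L$ when $\delta=1$. When $\delta=0$, we have $L\ge S(\epsilon;0,\lambda,Q)$. The latter variable is uniform on $(0,1)$, so its logarithm is integrable.

\medskip
\noindent\textit{Step 2. $P|R_n-1|\to0$ almost surely.}
Let $D_n$ be the supremum of $|P_n-P|$ over the events $\{\delta=j,\ Z-\xb^\top\bm\gamma\le t\}$, where $j\in\{0,1\}$, $\bm\gamma\in\R^p$ and $t\in\R$. The uniform law, applied to the censored and uncensored observations separately, gives $D_n\to0$ almost surely. For the rest of the proof, fix a sample sequence for which $D_n\to0$, $P_n\log L\to P\log L$ and \eqref{mle} holds.

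By the product rule, $k(\cdot\,;\lambda,\sigma)$ has total variation at most $6\phi(0)/\sigma\le3/\ell$, whatever the slant. So for $a>0$ the continuous functions
\begin{align*}
h_1=\log\{a+f(\cdot\,;0,\hat\lambda_n,\hat Q_n)\},\qquad
h_0=\log\{a+S(\cdot\,;0,\hat\lambda_n,\hat Q_n)\}
\end{align*}
have total variation at most $3/(a\ell)$ and $1/a$, respectively. They satisfy $h_j(u)=\log a-\int I(u\le t)\,dh_j(t)$. Since $\log(a+L_n)=h_\delta(Z-\hat b_{0n}-\xb^\top\hat\betab_n)$, Fubini's theorem gives
\begin{align*}
|(P_n-P)\log(a+L_n)|\le(1+3/\ell)D_n/a\to0.
\end{align*}
With \eqref{mle}, this yields $\liminf P\log(a+L_n)\ge P\log L$ for every $a>0$.

For $r>0$ we have $a+L_n\le L(R_n+r)\{1+a/(rL)\}$. By Step 1 and dominated convergence, $P\log\{1+a/(rL)\}\to0$ as $a\downarrow0$. Hence $\liminf P\log(R_n+r)\ge0$. The inequality $(\sqrt v-1)^2\le v-1-\log v$ and $PR_n=1$ now give
\begin{align*}
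\limsup P\big(\sqrt{R_n+r}-1\big)^2\le r.
\end{align*}
As $|\sqrt{R_n+r}-\sqrt{R_n}|\le\sqrt r$ and $r$ is arbitrary, $\sqrt{R_n}\to1$ in $L^2(P)$. By the Cauchy--Schwarz inequality, $P|R_n-1|\le2\|\sqrt{R_n}-1\|_{L^2(P)}\to0$.

\medskip
\noindent\textit{Step 3. Convergence on a half-line suffices.}
Let $f_n=f(\cdot\,;\xi_n,\lambda_n,Q_n)$ and $f=f(\cdot\,;\xi,\lambda,Q)$, with all latent distributions on $[\ell,\infty)$. We claim that if
\begin{align}\label{half}
\int_{-\infty}^{c}|f_n-f|\,dz\to0\quad\text{for some }c\in\R,
\end{align}
then $\xi_n\to\xi$, $\lambda_n\to\lambda$ and $Q_n\to Q$ weakly.

The sequence $\xi_n$ is bounded, because $f_n(z)\le1/|z-\xi_n|$ and $f>0$. By Helly's theorem, every subsequence has a further subsequence along which $\xi_n\to\xi^*\in\R$, $\lambda_n\to\lambda^*\in[-\infty,\infty]$ and $Q_n\to Q^*$ vaguely on $[\ell,\infty)$, where $Q^*$ has mass at most one. Put $\Phi(-\infty)=0$ and $\Phi(\infty)=1$. For $z\ne\xi^*$, the functions $\sigma\mapsto k(z-\xi_n;\lambda_n,\sigma)$ converge uniformly on compact sets and are bounded by $1/\sigma$. Thus $f_n(z)\to f(z;\xi^*,\lambda^*,Q^*)$, and \eqref{half} gives
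\begin{align}\label{limit}
f(z)=f(z;\xi^*,\lambda^*,Q^*)\quad\text{for almost all }z<\min(c,\xi^*).
\end{align}

Suppose that $\lambda^*$ is finite. Both sides of \eqref{limit} are then entire in $z$, since the kernels are entire and locally bounded, uniformly in $\sigma\ge\ell$. So they agree on $\R$. Integration shows that $Q^*$ has mass one, which makes the vague convergence weak, and \eqref{ident} gives $(\xi^*,\lambda^*,Q^*)=(\xi,\lambda,Q)$.

It remains to exclude infinite slants. If $\lambda^*=\infty$, the right side of \eqref{limit} is zero, contrary to $f>0$. If $\lambda^*=-\infty$, it equals $f(z;\xi^*,0,2Q^*)$, and the preceding argument shows that $Q^*$ has mass $1/2$. Thus $\liminf Q_n(\sigma>K)\ge1/2$ for every $K$. Write $f_n$ as the density of $\xi_n+\sigma_nW_n$, where $\sigma_n\sim Q_n$ is independent of $W_n\sim k(\cdot\,;\lambda_n,1)$. For $w>0$ we have $\Pr(W_n\le-w)\to2\Phi(-w)$. Taking $K>\sup_n|z-\xi_n|/w$, we find for each $z\le c$ that
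\begin{align*}
\int_{-\infty}^z f=\lim\int_{-\infty}^z f_n
\ge\liminf\Pr(W_n\le-w)\,Q_n(\sigma>K)\ge\Phi(-w).
\end{align*}
This is impossible as $z\to-\infty$, and the claim is proved.

\medskip
\noindent\textit{Step 4. Conclusion.}
Let $f_n(z\mid\xb)$ and $f(z\mid\xb)$ be the fitted and true conditional densities of $\log T$. The uncensored part of Step 2 reads
\begin{align*}
E\int|f_n(z\mid\xb)-f(z\mid\xb)|\,\Pr(\log C\ge z\mid\xb)\,dz=P\big(\delta\,|R_n-1|\big)\to0,
\end{align*}
where $E$ averages over $\xb$. Every subsequence therefore has a further subsequence along which the inner integral tends to zero for almost every $\xb$. For such an $\xb$, \eqref{half} holds with any $c$ for which $\Pr(\log C\ge c\mid\xb)>0$. These $\xb$ include $p+1$ affinely independent points. Step 3 at those points shows that $\hat\eta_n\to\eta$ along the further subsequence. Hence the whole sequence converges to $\eta$. \qed

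\end{document}
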